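# Random feasible directions and local minimizers of generic nonconvex programs with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

## Problem statement and classification of stationary points

We study the programs

$$(\mathrm P_v)\qquad \min\{F(x)-\langle v,x\rangle \mid x\in C,\ f_t(x)\le 0\ \ \forall t\in T\},\qquad v\in\mathbb R^n,$$

and write P for $\mathrm P_0$. Their common feasible set $S$ is supposed to be nonempty. The functions $F$ and $f_t$ need be neither convex nor differentiable. As in the paper of Blum and Oettli [1], they are handled through convex approximants $\Phi(x,\xi)$, $\varphi_t(x,\xi)$, which represent $F(\xi)$, $f_t(\xi)$ near a feasible point $x$. The norm is Euclidean. Three assumptions are in force throughout.

**(A1)** $C\subset\mathbb R^n$ is compact and convex and has interior points. $T$ is a compact metric space. The functions $F$, $f$, $\Phi$, $\varphi$ are continuous on $C$, $T\times C$, $S\times C$, $T\times S\times C$, respectively.

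**(A2)** There are $\mu,M>0$ such that, for all $x\in S$ and $t\in T$, the functions $\Phi(x,\xi)-\mu|\xi-x|^2$ and $\varphi_t(x,\xi)-\mu|\xi-x|^2$ are convex in $\xi$, and
$$|\Phi(x,\xi)-F(\xi)|\le M|\xi-x|^2,\qquad |\varphi_t(x,\xi)-f_t(\xi)|\le M|\xi-x|^2\qquad\forall \xi\in C .$$

**(A3)** For every $x\in S$ there is $\xi\in C$ with $\varphi_t(x,\xi)<0$ for all $t\in T$.

For functions with jointly continuous, uniformly Lipschitz gradients one may take the linearization plus $\mu|\xi-x|^2$; (A3) is then the Mangasarian–Fromovitz condition. For a maximum of such functions, as in nonlinear Chebyshev approximation, one takes the maximum of these approximants. For a continuous weakly convex function one takes the function itself plus a large multiple of $|\xi-x|^2$. A problem without constraints is given the single constraint $f\equiv-1$, with $\varphi=-1+\mu|\xi-x|^2$.

The assumptions pass from P to $\mathrm P_v$, with $\Phi(x,\xi)-\langle v,\xi\rangle$ in place of $\Phi$. Whatever is proved for P therefore applies to each $\mathrm P_v$.

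For $x\in S$ put
$$H(x,\xi)=\max\{\Phi(x,\xi)-F(x),\ \varphi_t(x,\xi)\ (t\in T)\},\qquad \tau(x)=-\min_{\xi\in C}H(x,\xi).$$
Both functions are continuous. Since $H(x,x)=0$, we have $\tau\ge0$. Let $U(x)$ be the set of solutions of

$$(1)\qquad \xi\in C,\quad H(x,\xi)<0 .$$

We call $x$ *stationary* if $U(x)$ is empty, that is, if $\tau(x)=0$. This is the Kolmogorov criterion of [1].

It is shown in [1] that the cluster points of a method of feasible directions are stationary, and rates are obtained for convex programs. In the nonconvex case the limit may be a saddle point. We shall choose the solution of (1) at random, and find the step length by halving a random trial step. **Under (A1)–(A3), for almost every $v$ and every nonstationary feasible start, the iterates then converge almost surely to a strict local minimizer of $\mathrm P_v$, at a geometric rate in mean square** (Theorem 3). No smooth structure is required of $T$, the data need not be semialgebraic, and no smooth active manifold has to exist.

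**Lemma 1:** *Let $x\in S$, $\xi\in U(x)$, $h=-H(x,\xi)$, $x_\lambda=x+\lambda(\xi-x)$.*

*a) $|\xi-x|^2\le 4\tau(x)/\mu$.*

*b) If $0<\lambda\le1$ and $2\lambda M|\xi-x|^2\le h$, then $x_\lambda\in S$ and $F(x_\lambda)-F(x)\le-\lambda h/2$.*

*Proof:* The function $H(x,\cdot)-\mu|\cdot-x|^2$ is convex. Hence $-\tau(x)\le H(x,x_{1/2})\le-\mu|\xi-x|^2/4$, which is a). Moreover $H(x,x_\lambda)\le-\lambda h$. By (A2), the numbers $F(x_\lambda)-F(x)$ and $f_t(x_\lambda)$ are at most $-\lambda h+M\lambda^2|\xi-x|^2\le-\lambda h/2$. q.e.d.

By (A3) and compactness there is $\sigma>0$ such that each $x\in S$ admits $\tilde\xi\in C$ with $\varphi_t(x,\tilde\xi)\le-\sigma$ for all $t$. Let $b>0$ bound $|\Phi(x,\xi)-F(x)|$ and $|F(x)-F(z)|$ for $x,z\in S$, $\xi\in C$. Set
$$D=\operatorname{diam}C,\qquad c=\frac{\sigma}{4b+2\sigma},\qquad K=\frac{16M}{c}.$$

**Lemma 2:** *Let $x,z\in S$ and $\Delta=F(x)-F(z)$. If $\Delta>0$ and $\Delta\ge K|z-x|^2$, there is $\zeta\in U(x)$ with*
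$$H(x,\zeta)\le-c\Delta,\qquad|\zeta-z|\le D\Delta/\sigma .$$

*Proof:* Take $\omega=\Delta/(\Delta+b+\sigma)$ and $\zeta=(1-\omega)z+\omega\tilde\xi$. Then $(1-\omega)\Delta=\omega(b+\sigma)$. Convexity and (A2) give
$$\Phi(x,\zeta)-F(x)\le-(1-\omega)\Delta+\omega b+M|z-x|^2=-\omega\sigma+M|z-x|^2 ,$$
and the same final bound holds for $\varphi_t(x,\zeta)$. Now $\omega\sigma\ge2c\Delta$, $M|z-x|^2\le c\Delta$, and $\omega\le\Delta/\sigma$. q.e.d.

Lemma 2 implies

$$(2)\qquad F(x)-F(z)\le K|z-x|^2+\tau(x)/c\qquad\forall x,z\in S .$$

Together with Lemma 1b) this shows that $x\in S$ is stationary if and only if, for some $K'$,

$$(3)\qquad F(z)\ge F(x)-K'|z-x|^2\qquad\forall z\in S .$$

In that case $K'=K$ will do. In particular, stationarity does not depend on the choice of approximants.

For $\ell\ge2K$ consider the Moreau envelope
$$e(y)=\min_{z\in S}\{F(z)+\ell|z-y|^2\},$$
and write $p(y)$ for the minimizer when it is unique. There is $c_1>0$, depending on $\ell$, with

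$$(4)\qquad F(x)-e(x)\ge c_1\tau(x)\qquad\forall x\in S .$$

Indeed, let $\tau(x)>0$ and let $\xi$ minimize $H(x,\cdot)$. With $\lambda=\min\{1,\mu/(8M),\mu/(16\ell)\}$, Lemma 1 gives $x_\lambda\in S$ and $F(x_\lambda)+\ell|x_\lambda-x|^2\le F(x)-\lambda\tau(x)/4$.

A stationary point $\hat x$ is called *regular* if, for all sufficiently large integers $\ell$, the map $y\mapsto y-p(y)$ is defined near $\hat x$ and has an invertible derivative at $\hat x$. Differentiability is required at this one point only. Regularity, too, is independent of the approximants.

**Lemma 3:** *Let $\hat x$ be regular, and normalize $\hat x=0$, $F(\hat x)=0$. Fix an integer $\ell\ge 2K$ as in the definition. There is an invertible symmetric matrix $Q$ such that, as $y\to0$,*

$$(5)\qquad e(y)=\tfrac12\langle Qy,y\rangle+o(|y|^2),\qquad p(y)=y-\tfrac1{2\ell}Qy+o(|y|),$$

$$(6)\qquad F(p(y))=\tfrac12\langle Qy,y\rangle-\tfrac1{4\ell}|Qy|^2+o(|y|^2).$$

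*There is also $B>0$ such that, for all $x\in S$ near $0$,*

$$(7)\qquad |x|^2\le B\tau(x),\qquad |F(x)|\le B\tau(x).$$

*Proof:*

— By (3), $p(0)=0$ and $e(0)=0$. Where the minimizer is unique, Danskin's theorem [2] gives $\nabla e(y)=2\ell(y-p(y))$. Let $Q$ be the derivative of $\nabla e$ at $0$. It is invertible by assumption, and symmetric because it is the derivative of a gradient. This gives (5). The identity $F(p(y))=e(y)-\ell|y-p(y)|^2$ gives (6).

— For $x\in S$ near $0$ we have $F(x)-F(p(x))\ge\ell|x-p(x)|^2$. With (2) this yields $K|x-p(x)|^2\le\tau(x)/c$. Since $Q$ is invertible, $|x-p(x)|$ is at least a constant multiple of $|x|$, and the first part of (7) follows. The second part follows from $-K|x|^2\le F(x)\le K|x|^2+\tau(x)/c$, which is (2) applied twice. q.e.d.

We call $\hat x$ a *strong local minimizer* if $F(x)-F(\hat x)\ge c_2|x-\hat x|^2$ for some $c_2>0$ and all $x\in S$ near $\hat x$. A stationary point which is not a local minimizer is called a *saddle*.

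**Theorem 1:** *Assume (A1)–(A3).*

*a) A regular stationary point is isolated among the stationary points. It is a strong local minimizer if $Q$ is positive definite, and a saddle otherwise.*

*b) For Lebesgue-almost every $v$, all stationary points of $\mathrm P_v$ are regular, and hence finite in number.*

*Proof:*

— Isolation follows from (7). If $Q$ is positive definite, use $F\ge e$ on $S$ and (5). Otherwise $Q$ has a negative eigenvalue. By (6), $F(p(y))<0$ for small nonzero $y$ in the corresponding eigenspace. This proves a).

— Fix an integer $R$. After enlarging $b$, the same $K$ serves for all $\mathrm P_v$ with $|v|<R$. Fix an integer $\ell\ge2K$, and let $e$, $p$ refer to P. Put
$$O=\{x+v/(2\ell)\mid |v|<R,\ x\text{ stationary for }\mathrm P_v\}.$$
Let $y=x+v/(2\ell)\in O$. Inequality (3) for $\mathrm P_v$ reads
$$F(z)+\ell|z-y|^2\ge F(x)+\ell|x-y|^2+(\ell-K)|z-x|^2\qquad\forall z\in S .$$
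Hence $p(y)=x$.

— Let $y'$ be arbitrary, and let $x'$ be any minimizer in the definition of $e(y')$. Put $z=x'$ above and add the inequality $F(x)+\ell|x-y'|^2\ge F(x')+\ell|x'-y'|^2$. We get
$$(\ell-K)|x'-x|^2\le2\ell\langle x'-x,y'-y\rangle ,$$
so that $|x'-x|\le4|y'-y|$. The point $x'$ satisfies (3), with $K'=\ell$, for the problem $\mathrm P_{v'}$, where $v'=2\ell(y'-x')$. If $y'$ is close to $y$, then $|v'|<R$, and so $y'\in O$. Thus $O$ is open, and $V(y)=2\ell(y-p(y))$ is a Lipschitz map of $O$ into $\mathbb R^n$.

— By Rademacher's theorem and the area formula [3], a Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ sends the points at which it has no invertible derivative onto a null set. Let $|v|<R$, with $v$ outside this null set, and let $\hat x$ be stationary for $\mathrm P_v$. Then $V(\hat x+v/(2\ell))=v$, so $V$ has an invertible derivative at $\hat x+v/(2\ell)$. The minimizer map belonging to $\mathrm P_v$ is $y\mapsto p(y+v/(2\ell))$. The condition for regularity therefore holds for this $\ell$.

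Discarding the null sets for all $R$ and all $\ell$ proves regularity. The stationary points form a compact set, so finiteness follows from a). q.e.d.

Theorem 1 rests on known ideas. The Lipschitz parametrization of subdifferential graphs and its use for second derivatives are found in [4], [5]. Generic statements for lower-$C^2$ functions are found in [6].

Assumption (A3) is itself generic in the following sense. Suppose the $\varphi_t$ are given, with the properties (A1) and (A2), for all $x\in C$. Apply Theorem 1b) to the minimization of $\max_t f_t$ over $C$. For almost every $w$, the function $\max_t f_t-\langle w,\cdot\rangle$ has finitely many stationary values. For every other value $d$, the constraints $f_t(x)-\langle w,x\rangle\le d$ satisfy (A3): take $\xi=x$ if no constraint is active, and a solution of (1) for the auxiliary problem otherwise.

## Iterative scheme and escape from saddle points

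A *direction rule* assigns to each nonstationary $x\in S$, in a Borel measurable way, a probability distribution on $C$. We require the following of a point $\xi$ drawn from it.

**(A4)** For every $\varepsilon>0$ there is $\pi(\varepsilon)>0$ such that, for all nonstationary $x\in S$ and all $\zeta\in U(x)$,
$$\operatorname{Prob}\big\{|\xi-\zeta|\le\varepsilon\sqrt{\tau(x)},\ \ H(x,\xi)\le H(x,\zeta)+\varepsilon\tau(x)\big\}\ge\pi(\varepsilon).$$

One step, leading from a nonstationary $x\in S$ to $x^+$, is defined as follows. Draw $\xi$. If $\xi\notin U(x)$, set $x^+=x$. Otherwise draw $s$ uniformly from $(0,1)$, and set $x^+=x_\lambda=x+\lambda(\xi-x)$, where $\lambda$ is the first of the numbers $s,s/2,s/4,\dots$ for which

$$(8)\qquad x_\lambda\in S,\qquad F(x_\lambda)-F(x)\le\tfrac{\lambda}{2}H(x,\xi).$$

Such a number exists by Lemma 1b). The test is of Armijo's type [7]. Stationary points are left fixed. Repetition with fresh draws produces a Markov chain $x^0,x^1,\dots$ in $S$, along which $F$ does not increase.

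**Lemma 4:** *Each of the following rules satisfies (A4).*

*a) $\xi$ is uniformly distributed on $U(x)$.*

*b) $\xi$ minimizes $H(x,\xi)-\sqrt{\tau(x)}\,\langle w,\xi\rangle$ over $C$, where $w$ is a Gaussian vector with a fixed nonsingular covariance.*

*Proof:* Put $r=\sqrt{\tau(x)}$, and write $H(\cdot)$ for $H(x,\cdot)$.

a) The set $U(x)$ is convex and has positive volume. For $0<\theta\le1$ its subset $\zeta+\theta(U(x)-\zeta)$ has probability $\theta^n$. On this subset $|\xi-\zeta|\le4\theta r/\sqrt\mu$ by Lemma 1a), and $H(\xi)\le(1-\theta)H(\zeta)\le H(\zeta)+\theta r^2$. Choose $\theta$ small.

b) Let $\zeta'$ minimize $H+4\varepsilon^{-2}|\cdot-\zeta|^2$ over $C$. Then $H(\zeta')\le H(\zeta)$ and $|\zeta'-\zeta|\le\varepsilon r/2$. The point $\zeta'$ is the outcome of the rule for $w_0=8\varepsilon^{-2}(\zeta-\zeta')/r$, and $|w_0|\le4/\varepsilon$. If $|w-w_0|\le\theta$, strong convexity gives $|\xi-\zeta'|\le\theta r/(2\mu)$. Hence
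$$H(\xi)\le H(\zeta')+r\langle w,\xi-\zeta'\rangle\le H(\zeta)+(4/\varepsilon+\theta)\,\theta r^2/(2\mu).$$
Choose $\theta$ small in terms of $\varepsilon$ and $\mu$. The probability of $|w-w_0|\le\theta$ has a positive lower bound for $|w_0|\le4/\varepsilon$. q.e.d.

Rule b) costs one additional convex subproblem, and its covariance may be arbitrarily small. (A4) also remains true if one of these rules is used only with some fixed positive probability, and $\xi$ otherwise minimizes $H(x,\cdot)$, as in [1].

**Lemma 5:** *Assume (A4), and let $x\in S$ be nonstationary. The constants below do not depend on $x$.*

*a) $|x^+-x|^2\le4\tau(x)/\mu$. There are $\gamma,\pi_0>0$ such that $F(x^+)\le F(x)-\gamma\tau(x)$ with probability at least $\pi_0$.*

*b) For every $y\ne x$ we have $\mathbb E\,|x^+-y|^{-1/2}\le8\,|x-y|^{-1/2}$.*

*c) For all $\kappa,A,\eta>0$ there are $r_0,\pi_1>0$ with the following property. If $0<r\le r_0$, $z\in S$, and*
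$$\tau(x)\le Ar^2,\qquad F(x)-F(z)\ge\max\{\kappa r^2,\ K|z-x|^2\},$$
*then $|x^+-z|\le\eta r$ with probability at least $\pi_1$.*

*Proof:*

a) The first claim follows from Lemma 1a). Apply (A4) with $\varepsilon=1/2$ to the minimizer $\zeta$ of $H(x,\cdot)$. With probability at least $\pi(1/2)/2$ we have $H(x,\xi)\le-\tau(x)/2$ and $s\ge1/2$. By Lemma 1, every $\lambda\le\min\{1,\mu/(16M)\}$ then satisfies (8). The accepted $\lambda$ is therefore at least $\min\{1/2,\mu/(32M)\}$, and $F$ falls by at least $\lambda\tau(x)/4$.

b) Let $R=|x-y|$ and $0<\varepsilon\le1/2$. The event $|x^+-y|\le\varepsilon R$ is impossible if $\xi\notin U(x)$. Fix $\xi\in U(x)$, and put $d=|\xi-x|$. The event requires $|2^{-j}sd-R|\le\varepsilon R$ for some integer $j\ge0$. For given $j$ this confines $s$ to an interval of length $2\varepsilon\,2^jR/d$, which meets $(0,1)$ only if $2^jR/d\le2$. Summation over $j$ bounds the probability by $8\varepsilon$. Consequently
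$$\mathbb E\,(R/|x^+-y|)^{1/2}\le\sqrt2+\int_{\sqrt2}^\infty8u^{-2}\,du<8 .$$

c) We may assume $K\eta^2\le\kappa$. Let $\Delta=F(x)-F(z)$, and take $\zeta$ from Lemma 2. Since $c\Delta\le\tau(x)\le Ar^2$, we have $|\zeta-z|\le\eta r/3$ if $r_0$ is small. Choose $\varepsilon\in(0,1)$ with
$$\varepsilon A\le c\kappa/2,\qquad\varepsilon\sqrt A\,\max\{1,2/\sqrt\mu\}\le\eta/3 .$$
With probability at least $\varepsilon\pi(\varepsilon)$,
$$|\xi-\zeta|\le\eta r/3,\qquad h=-H(x,\xi)\ge c\Delta/2,\qquad s\ge1-\varepsilon .$$
In this event $|\xi-z|^2\le\eta^2r^2\le\Delta/K$. Hence $|\xi-x|^2\le4\Delta/K\le h/(2M)$, and by Lemma 1b) the trial step $\lambda=s$ is accepted. Finally $|x^+-\xi|\le\varepsilon|\xi-x|\le\eta r/3$. q.e.d.

The next theorem says that the chain passes below the level of a regular saddle in a fixed number of steps with a fixed probability, however close to the saddle it starts. The points $p(y)$ take over the role which a smooth active manifold plays in earlier work.

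**Theorem 2:** *Assume (A1)–(A4), and let $\hat x$ be a regular saddle. There are an integer $m$, a number $\pi_2>0$ and a neighbourhood $N$ of $\hat x$ in $S$ such that, for every $x^0\in N\setminus\{\hat x\}$, the inequality*

$$(9)\qquad F(\hat x)-F(x^m)\ge\max\{2\,|F(\hat x)-F(x^0)|,\ |x^0-\hat x|^2\}$$

*holds with probability at least $\pi_2$.*

*Proof:*

— Use the normalization and notation of Lemma 3, and put $r=\sqrt{\tau(x^0)}$. Then $r>0$, $|x^0|\le\sqrt B\,r$, and $r\to0$ as $x^0\to0$. Let $u$ be a unit eigenvector of $Q$ with eigenvalue $-\chi<0$. Choose its sign so that $\langle x^0,u\rangle\ge0$. Define the constants
$$\nu=1+\frac{\chi}{2\ell},\qquad\theta=\sqrt{\frac{c_1}{8K}},\qquad\delta=\frac{\chi\theta}{8K\nu},\qquad\kappa_1=\frac{\chi\nu\theta\delta}{2},$$
and fix an integer $k$ with $k\delta\ge2+B\sqrt{3/\gamma}$. We shall lead the chain past the targets
$$z_j=p(y_j)\in S,\qquad y_j=x^0+(\theta+j\delta)\,r\,u\qquad(j=0,\dots,k).$$
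For $x^0$ near $0$ all $y_j$ and $z_j$ have norm at most $Lr$, with a constant $L$. The symbols $o(\cdot)$ below refer to $x^0\to0$.

— Since $\langle y_j,u\rangle\ge\theta r$, formulas (5) and (6) give, for $0\le j<k$,

$$(10)\qquad F(z_j)-F(z_{j+1})=\chi\nu\big(\delta r\langle y_j,u\rangle+\tfrac12\delta^2r^2\big)+o(r^2)\ge2\kappa_1r^2+o(r^2),$$

$$(11)\qquad K|z_{j+1}-z_j|^2=K\nu^2\delta^2r^2+o(r^2)=\tfrac14\kappa_1r^2+o(r^2).$$

Choose $\eta\in(0,1]$ with $\ell\eta(4L+1)\le\kappa_1/2$ and $2K\eta^2\le\kappa_1/4$. Let $E_j$ be the event $|x^{j+1}-z_j|\le\eta r$. On $E_j$, (4), (5) and (7) yield
$$\tau(x^{j+1})\le\big(F(x^0)-e(x^{j+1})\big)/c_1\le Ar^2 ,$$
with a constant $A\ge1$. Take $r_0$ and $\pi_1$ from Lemma 5c) for these $A$, $\eta$ and for $\kappa=\min\{c_1/2,\kappa_1\}$.

— Consider the first step. By (5) and the choice of the sign of $u$, we have $e(y_0)\le e(x^0)+o(r^2)$. Hence (4) gives
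$$F(x^0)-F(z_0)=F(x^0)-e(y_0)+\ell|z_0-y_0|^2\ge c_1r^2+2K|z_0-y_0|^2+o(r^2).$$
On the other hand, $K|z_0-x^0|^2\le2K|z_0-y_0|^2+c_1r^2/4$. For small $r$ we obtain
$$F(x^0)-F(z_0)\ge K|z_0-x^0|^2+c_1r^2/2 .$$
By Lemma 5c), $E_0$ has probability at least $\pi_1$.

— Suppose that $E_j$ has occurred, with $j<k$. As $z_j$ minimizes $F+\ell|\cdot-y_j|^2$ over $S$,
$$F(x^{j+1})\ge F(z_j)-\ell\big(|x^{j+1}-y_j|^2-|z_j-y_j|^2\big)\ge F(z_j)-\ell\eta(4L+1)r^2 .$$
For small $r$, (10) therefore gives $F(x^{j+1})-F(z_{j+1})\ge\kappa_1r^2$, while (11) gives
$$K|z_{j+1}-x^{j+1}|^2\le2K|z_{j+1}-z_j|^2+2K\eta^2r^2\le\kappa_1r^2 .$$
By Lemma 2 the point $x^{j+1}$ is nonstationary. By Lemma 5c), $E_{j+1}$ has conditional probability at least $\pi_1$.

— On $E_k$ we have, for small $r$,
$$|x^{k+1}|\ge\langle z_k,u\rangle-\eta r\ge(k\delta-2)\,r\ge B\sqrt{3/\gamma}\;r .$$
Thus $\gamma\tau(x^{k+1})\ge3Br^2$ by (7). By Lemma 5a), with conditional probability at least $\pi_0$,
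$$F(x^{k+2})\le F(x^0)-3Br^2\le-2Br^2 .$$
In view of (7) this implies (9), with $m=k+2$ and $\pi_2=\pi_0\pi_1^{k+1}$. q.e.d.

## Convergence and its rate

It remains to describe the chain near a minimizer and to bound the total time spent elsewhere.

**Lemma 6:** *Assume (A1)–(A4), and let $\hat x$ be a regular strong local minimizer. There are $\rho_0\in(0,1)$ and arbitrarily small open neighbourhoods $N$ of $\hat x$ in $S$ which the chain cannot leave, and such that*
$$c_2\,\mathbb E|x^k-\hat x|^2\le\mathbb E\big(F(x^k)-F(\hat x)\big)\le b\rho_0^k\qquad\forall x^0\in N .$$
*A chain started in $N$ converges to $\hat x$ almost surely.*

*Proof:* Normalize as in Lemma 3. Choose $R_0$ so that (7) and $F(x)\ge c_2|x|^2$ hold for $x\in S$, $|x|<R_0$. Let $N=\{x\in S\mid |x|<R_0,\ F(x)<\delta\}$. If $\delta>0$ is small, every $x\in N$ satisfies $|x|<R_0/2$ and $2\sqrt{\tau(x)/\mu}<R_0/2$. By Lemma 5a), $x^+\in N$ and
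$$\mathbb E F(x^+)\le F(x)-\pi_0\gamma\tau(x)\le(1-\pi_0\gamma/B)\,F(x).$$
Iteration gives the estimate. Since the bounds are summable, convergence is almost sure. q.e.d.

**Theorem 3:** *Assume (A1)–(A3). There is a null set of vectors $v$, depending only on $F$ and $S$, outside of which the following holds for $\mathrm P_v$, with any approximants satisfying (A1)–(A3) and any direction rule satisfying (A4).*

*The set $Z$ of stationary points is finite. There are $A_0>0$ and $\rho\in(0,1)$ such that, for every $x^0\in S\setminus Z$, the iterates converge almost surely to a strong local minimizer $x^\infty$ of $\mathrm P_v$, and*

$$(12)\qquad\mathbb E\,|x^k-x^\infty|^2\le A_0\operatorname{dist}(x^0,Z)^{-1/4}\,\rho^k\qquad\forall k\ge0 .$$

*These conclusions hold, more precisely, for every $v$ such that all stationary points of $\mathrm P_v$ are regular.*

*Proof:* By Theorem 1b) it suffices to treat P when all its stationary points are regular. The constants $A_1,A_2,\dots$ will not depend on $x^0$.

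— Choose pairwise disjoint open neighbourhoods $N(\hat x)$, $\hat x\in Z$, from Theorem 2 for the saddles and from Lemma 6 for the minimizers. We may use common constants $m\ge1$, $\pi_2\le\pi_0$, $c_2$ and $\rho_0$, because (9) persists when $m$ is increased. Outside these neighbourhoods $\tau\ge\tau_0>0$.

— The chain does not approach $Z$ too quickly. Lemma 5b) shows by induction that, almost surely, no iterate lies in $Z$, and that
$$\mathbb E|x^k-\hat x|^{-1/2}\le8^k|x^0-\hat x|^{-1/2}\qquad(\hat x\in Z).$$
Hence the random variable
$$Y=1+\sum_{\hat x\in Z}\sum_{k\ge0}16^{-k}|x^k-\hat x|^{-1/2}$$
satisfies $\mathbb EY\le A_1\operatorname{dist}(x^0,Z)^{-1/2}$. By its definition,

$$(13)\qquad\log_2|x^k-\hat x|^{-2}\le16k+4\log_2Y\qquad\forall k,\ \forall\hat x\in Z .$$

— Divide the steps into blocks, block $j$ leading from $x^{jm}$ to $x^{(j+1)m}$. A block *belongs to* a saddle $\hat x$ if it starts in $N(\hat x)$. Such a block is *successful* if its two endpoints satisfy (9). Any other block is successful if its first step lowers $F$ by at least $\gamma\tau(x^{jm})$. Given the past, each block is successful with probability at least $\pi_2$.

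Let $n_l$ count the successful blocks among the first $l$. Then
$$\mathbb E\exp(-n_l)\le\big(1-(1-\exp(-1))\pi_2\big)^l\le\exp(-0.6\,\pi_2l).$$
Consequently $G=\sup_{l\ge0}(\pi_2l/2-n_l)\ge0$ satisfies
$$\mathbb E\exp G\le\sum_{l\ge0}\exp(-0.1\,\pi_2l)=A_2 .$$

— Let $J\le\infty$ be the index of the first block which starts in the neighbourhood of a minimizer. Before $J$ there are at most $b/(\gamma\tau_0)$ successful blocks which belong to no saddle.

For a saddle $\hat x$, let $j(\hat x)\le\infty$ be the first successful block belonging to it. If this index is finite, then after that block the quantity $F(\hat x)-F(x^k)$ is at least $|x^{j(\hat x)m}-\hat x|^2$. This quantity never decreases and never exceeds $b$. By (9), each later successful block belonging to $\hat x$ at least doubles it. By (13), the number of successful blocks belonging to $\hat x$ is therefore at most
$$1+\log_2b+16\,m\,j(\hat x)+4\log_2Y .$$
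Compare these counts with $n_l\ge\pi_2l/2-G$. Writing $W=1+G+\ln Y$, we obtain for every finite $l\le J$

$$(14)\qquad l\le A_3\Big(W+\sum_{\hat x:\ j(\hat x)<l}j(\hat x)\Big).$$

— Apply (14) to those numbers $l=j(\hat x)$ which are smaller than $J$, in increasing order. The addition of each new term multiplies the bracket by at most $1+A_3$. The bracket thus never exceeds $(1+A_3)^{|Z|}W$. It follows that $J\le A_4W$, and in particular $J$ is almost surely finite. By the inequalities of Markov and Cauchy–Schwarz,

$$(15)\qquad\operatorname{Prob}\{J>l\}\le\exp\Big(-\frac{l}{2A_4}\Big)\,\mathbb E\exp\frac W2\le A_5\operatorname{dist}(x^0,Z)^{-1/4}\exp\Big(-\frac{l}{2A_4}\Big).$$

— From time $Jm$ on, Lemma 6 applies, by the strong Markov property. Hence the chain converges almost surely to a strong local minimizer $x^\infty$, and
$$\mathbb E|x^k-x^\infty|^2\le\frac{b}{c_2}\,\rho_0^{k/2}+D^2\operatorname{Prob}\{Jm>k/2\}.$$
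Together with (15) and $\operatorname{dist}(x^0,Z)\le D$, this proves (12). q.e.d.

The estimate (12) includes the time spent near saddles. It implies that almost every path converges R-linearly. The constants $A_0$ and $\rho$ depend on the problem, the approximants and the rule; no bound polynomial in $n$ is claimed. The proof uses the step rule (8), and we make no claim for the exact line search of [1].

Two examples show that the perturbation cannot be omitted, and that a random starting point is no substitute for the random steps.

**Example 1:** Let $C=[-1,1]$, $F(x)=x^3$, and $\Phi(x,\xi)=x^3+3x^2(\xi-x)+4(\xi-x)^2$. For $x>0$ we have $U(x)\subset(0,x)$. From a positive start the iterates remain positive, whereas the only local minimizer is $-1$. So $v=0$ is exceptional.

**Example 2:** Let $C=[-1,1]^2$ and $F(x)=\frac12(x_1^2-x_2^2)$. The origin is a regular saddle. For $x_1>0$ let $\vartheta(x)$ be the number nearest to $x_2/x_1$ whose modulus is at most $\min\{x_1,1/4\}$. For $x_1\le0$ let $\vartheta(x)=0$. This function is continuous. Put
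$$\Gamma(x)=\begin{pmatrix}\frac12+\frac54\vartheta^2&\frac54\vartheta\\[2pt]\frac54\vartheta&\frac12\end{pmatrix},\qquad\Phi(x,x+d)=F(x)+\langle\nabla F(x),d\rangle+\tfrac12\langle\Gamma(x)^{-1}d,d\rangle .$$
The eigenvalues of $\Gamma$ lie in $[3/16,1]$, so (A1)–(A3) hold.

On the open set $\Omega=\{0<x_1<1/4,\ |x_2|<x_1^2\}$ the minimizer of $\Phi(x,\cdot)$ is
$$\xi=x-\Gamma(x)\nabla F(x)=(x_1/2,\ x_2/4)\in\Omega .$$
The derivative of $F(x+\lambda(\xi-x))$ for $0\le\lambda\le1$ is at most $-x_1^2/4+3x_2^2/4<0$, so an exact line search returns $\xi$. The method of [1], with $\alpha<1$ and $\beta\ge1$ in the notation used there, therefore converges to the saddle from every point of $\Omega$. Translation gives such approximants for every $\mathrm P_v$ with $v$ small.

Theorem 3 carries the linear rate of [1], and of Pironneau and Polak [8], from convex programs over to generic nonconvex ones, for the randomized scheme. Random feasible directions have been used before to reach stationary points [9]; see also [10].

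Avoidance of saddles is known for smooth functions, with noise [11] or with a random start [12]. The closest results are for nonsmooth functions. Davis and Drusvyatskiy [13] show that damped proximal methods avoid, from almost every start, strict saddles lying on a $C^2$ active manifold. They deduce generic convergence to local minimizers for semialgebraic weakly convex problems. The use of the Moreau envelope for this purpose is taken from them; see also [14]. Corresponding theorems for stochastic subgradient methods [15], [16] likewise rest on active manifolds, and on definability for the generic statement. These works treat methods which are not covered here, and [13] needs no noise.

Active manifolds are not generic under (A1)–(A3). Take $F(x)=g(x_1)-x_2^2$, where $g$ is strongly convex, has a Lipschitz derivative, and is of class $C^2$ on no interval. There is an interior saddle for an open set of vectors $v$. Since $F$ is continuously differentiable, an active manifold at such a saddle would have to be an open set on which $F$ is $C^2$, and no such set exists. Theorem 3 applies to this function, and to constraints which depend merely continuously on an arbitrary compact index set.

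## Bibliography

[1] E. Blum, W. Oettli, The principle of feasible directions for nonlinear approximants and infinitely many constraints.

[2] J. M. Danskin, The Theory of Max-Min. Berlin, 1967.

[3] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, Chapter 3. Boca Raton, 1992.

[4] R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincaré Anal. Non Linéaire 2 (1985), 167–184.

[5] R. A. Poliquin, R. T. Rockafellar, Prox-regular functions in variational analysis. Trans. Amer. Math. Soc. 348 (1996), 1805–1838.

[6] D. Drusvyatskiy, A. S. Lewis, Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. 139 (2011), 2519–2527.

[7] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives. Pacific J. Math. 16 (1966), 1–3.

[8] O. Pironneau, E. Polak, On the rate of convergence of certain methods of centers. Math. Programming 2 (1972), 230–257.

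[9] A. Beck, N. Hallak, On the convergence to stationary points of deterministic and randomized feasible descent directions methods. SIAM J. Optim. 30 (2020), 56–79.

[10] D. Greenstein, N. Hallak, Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691 (2026).

[11] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18 (1990), 698–712.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points. Math. Programming 176 (2019), 311–337.

[13] D. Davis, D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math. 22 (2022), 561–606.

[14] D. Davis, M. Díaz, D. Drusvyatskiy, Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. SIAM J. Optim. 32 (2022), 1958–1983.

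[15] P. Bianchi, W. Hachem, S. Schechtman, Stochastic subgradient descent escapes active strict saddles on weakly convex functions. Math. Oper. Res. 49 (2024), 1761–1790.

[16] D. Davis, D. Drusvyatskiy, L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.
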